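\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\e}{\varepsilon}
\newcommand{\bu}{\bm{u}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bom}{\bm{\omega}}

\title{A Short Proof of the Switching Mistake Bound\\ for Cluster Specialists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the mistake bound of Herbster and Robinson for predicting a graph labeling that changes over time. We prove their main theorem, with the same constants, by following the weight of one specialist at a time. The proof consists of one inequality, summed over the periods that the specialists spend in the comparator. It uses no relative entropy and no potential function that must be carried across a switch. As a by-product, a share parameter depending only on the number of vertices removes the $\log\log T$ term from their graph bounds, which they had left as an open problem.
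\end{abstract}

\section{Introduction}

Online graph labeling is a game between {\tt Nature} and a {\tt learner}, played on a known graph with vertex set $V=\{1,\ldots,n\}$. On trial $t=1,\ldots,T$, {\tt Nature} names a vertex $i_t$, the {\tt learner} guesses a label $\hat y_t$, and the true label $y_t\in\{-1,1\}$ is revealed. In the \emph{switching} game {\tt Nature} may relabel the graph between trials without notice. Herbster and Robinson~\cite{HR19} gave an algorithm for this game, {\sc Switching Cluster Specialists} (SCS). It takes a weighted vote among \emph{specialists}, each of which predicts on one part of the graph and abstains elsewhere. Their main theorem bounds its mistakes in terms of any changing team of correct specialists that partitions the graph. A switch is charged only for the specialists that join the team.

To see why such a bound should hold, picture a road network in which one district stays congested for an hour, and watch the specialist that predicts ``congested'' there. Each time the {\tt learner} errs inside the district, the weight of this specialist at least doubles, apart from a small loss to sharing. Mistakes elsewhere cost it only the sharing loss. Its weight starts above a fixed floor and never exceeds one, so it cannot double often. What happens to the rest of the team during the hour is irrelevant. Our proof writes this down and sums over the team.

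Section~\ref{sec:related} reviews earlier work and the origin of the ideas we use. Section~\ref{sec:specialists} states the algorithm and the theorem, and then applies them to graphs. Section~\ref{sec:conclusion} concludes. The proofs are in the appendices and rely on no outside result. Appendix~\ref{app:main} is the entire proof of the main theorem.

\subsection{Notation}

Logarithms are to base $2$. For integers $a\le b$ we write $[a,b]:=\{a,\ldots,b\}$. The probability simplex in $\mathbb{R}^N$ is $\Delta_N$, and $\bom(X):=\sum_{x\in X}\omega_x$. The set of trials on which the {\tt learner} errs is $\M:=\{t:\hat y_t\ne y_t\}$, and $M:=|\M|$. In bounds we use the conventions $\log(1/0)=\infty$ and $0\cdot\infty=0$.

\section{Related Work}\label{sec:related}

The closest work is~\cite{HR19}, to which the algorithm, Theorem~\ref{thm:main} and the cluster specialists are due. It contains the only earlier proof of the theorem that we know. That proof adapts the relative entropy analysis of specialists by Freund, Schapire, Singer and Warmuth~\cite{FSSW97}. It establishes three progress inequalities, for the loss update, the share update and the change of comparator, and then telescopes them.

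Predictors that abstain were studied in~\cite{Blum97,FSSW97}, and guarantees relative to one specialist on the trials where it is active are standard~\cite{FSSW97,BM07}. Counting how often a bounded weight can double goes back to Littlestone's analysis of Winnow~\cite{L88}.

\subsection{Switching Prediction}

Littlestone and Warmuth~\cite{LW94} tracked a changing expert by keeping every weight above a floor. The fixed-share update of Herbster and Warmuth~\cite{HW98} maintains such a floor, and it is well known to give a guarantee on each interval of trials; see~\cite{HS07,AKCV12,CGLS12} and~\cite[Section~10.3]{Hazan}. Luo and Schapire~\cite{LS15} showed that interval guarantees for single experts can be added, coordinate by coordinate, to compete with a time-varying comparator vector. Our proof combines this kind of decomposition with the doubling count. Both ingredients are known. The contribution is to show that they give the bound of~\cite{HR19} directly and with no loss.

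Auer and Warmuth~\cite{AW98} used Winnow with a weight floor to track a changing disjunction. They pay per changed literal and nothing for the number of trials. Our choice of parameter in Corollary~\ref{cor:graph} follows the same idea.

\subsection{Linearization}

In~\cite{HR19} the graph is first replaced by a path, the \emph{spine}, which lists the vertices in depth-first order along a random spanning tree~\cite{HLP08,CGVZ13}. A labeling cuts at most twice as many edges of the spine as of the graph~\cite{HLP08}. Our arguments hold for every ordering of the vertices, so we take the spine to be the path $1,2,\ldots,n$.

\section{Switching Specialists}\label{sec:specialists}

A specialist is a map $\e:V\to\{-1,1,\square\}$, where $\square$ means abstention. Fix a set $\E$ of $N$ specialists. On trial $t$ the \emph{active} specialists are $\A_t:=\{\e\in\E:\e(i_t)\neq\square\}$, the \emph{correct} ones are $\Y_t:=\{\e\in\E:\e(i_t)=y_t\}$, and those in $\A_t\setminus\Y_t$ are \emph{wrong}.

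\paragraph{Algorithm SCS~\cite{HR19}.}
The parameter is $\alpha\in[0,1]$. Start with $m=0$, and with $\dot\omega_{0,\e}=1/N$ and $p_\e=0$ for all $\e\in\E$. Trial $t$ proceeds as follows.
\begin{enumerate}
\item Receive $i_t$. For each $\e\in\A_t$ perform the delayed share update
\begin{equation}\label{eq:share}
\omega_{t,\e}:=(1-\alpha)^{m-p_\e}\,\dot\omega_{t-1,\e}+\frac{1-(1-\alpha)^{m-p_\e}}{N}.
\end{equation}
\item Predict $\hat y_t:=\operatorname{sign}\bigl(\sum_{\e\in\A_t}\omega_{t,\e}\,\e(i_t)\bigr)$, breaking ties arbitrarily. Receive $y_t$.
\item If $\hat y_t=y_t$, set $\dot{\bom}_t:=\dot{\bom}_{t-1}$. Otherwise perform the loss update
\[
\dot\omega_{t,\e}:=
\begin{cases}
\omega_{t,\e}\,\bom_t(\A_t)/\bom_t(\Y_t) & \e\in\Y_t,\\
0 & \e\in\A_t\setminus\Y_t,\\
\dot\omega_{t-1,\e} & \e\notin\A_t,
\end{cases}
\]
then set $p_\e:=m$ for each $\e\in\A_t$, and then increase $m$ by one.
\end{enumerate}

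The algorithm is measured against comparators $\bmu_1,\ldots,\bmu_T\in\Delta_N$. Let $S_t\subseteq\E$ be the support of $\bmu_t$. The comparator $\bmu_t$ is \emph{well-formed} if it is uniform on $S_t$ and, at every vertex, exactly one member of $S_t$ does not abstain. It is \emph{consistent} if no member of $S_t$ is wrong on trial $t$. The number of specialists that join in a switch from $\bmu$ to $\bmu'$ is
\[
J(\bmu,\bmu'):=|\{\e\in\E:\mu_\e=0,\ \mu'_\e\neq0\}|.
\]

\begin{theorem}[{\cite[Theorem 2]{HR19}}]\label{thm:main}
Run SCS on any sequence $(i_1,y_1),\ldots,(i_T,y_T)$, and let $\bmu_1,\ldots,\bmu_T$ be consistent and well-formed. Put $\pi_t:=\bmu_t(\Y_t)$, and let $K=\{k_1<\cdots<k_{|K|}\}$ consist of trial $1$ and the trials $t\ge2$ with $\bmu_t\ne\bmu_{t-1}$. Then
\begin{equation}\label{eq:main}
M\le\frac1{\pi_1}\log N+\sum_{t=1}^T\frac1{\pi_t}\log\frac1{1-\alpha}
+\sum_{i=1}^{|K|-1}J(\bmu_{k_i},\bmu_{k_{i+1}})\log\frac N\alpha .
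\end{equation}
\end{theorem}

The proof in Appendix~\ref{app:main} gives, for $\alpha<1$, the slightly stronger bound
\begin{equation}\label{eq:sets}
M\le |S_1|\log N+\sum_{t\in\M}|S_t|\log\frac1{1-\alpha}
+\sum_{t=2}^{T}|S_t\setminus S_{t-1}|\log\frac N\alpha .
\end{equation}
For this it needs only that, on each trial $t$, the set $S_t$ contains a correct specialist and no wrong one. The members of $S_t$ may overlap, and need not cover the graph.

The saving over the original proof can be located exactly. That proof tracks the relative entropy from $\bmu_t$ to $\bom_t$, divided by $\pi_t$. A switch can change the mass of every member of the comparator, including those that stay. Most of the work goes into separating the leaving, staying and joining specialists and cancelling the resulting terms. After the entropy correction made there, the tracked quantity equals $\sum_{\e\in S_t}\log(1/\omega_{t,\e})$. We treat each summand separately, for as long as it is present. A specialist that stays is then unaffected by a switch, and the inequality for a change of comparator is no longer needed.

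\subsection{Cluster Specialists}

We now apply~\eqref{eq:sets} to graphs with $n\ge2$ vertices. A \emph{cluster specialist} predicts one fixed label on an interval of the spine and abstains outside it. Two sets of them are considered in~\cite{HR19}.

\paragraph{Basis $\F_n$:} Every interval is taken with both labels, so $N=n^2+n$. For this basis put $\kappa:=1$.

\paragraph{Basis $\B_n$:} Form a binary tree with root $[1,n]$ by splitting each interval $[p,q]$ with $p<q$ after the vertex $\lfloor(p+q)/2\rfloor$. Every interval of the tree is taken with both labels, so $N=4n-2$. Only $O(\log n)$ specialists are active on a trial. For this basis put $\kappa:=2\lceil\log n\rceil$.

\medskip
A labeling $\bu\in\{-1,1\}^n$ \emph{cuts} the spine edge $(i,i+1)$ if $u_i\ne u_{i+1}$. Let $\Phi(\bu)$ be the number of such edges. As in~\cite{HR19}, let $H(\bu,\bu')$ count the spine edges $(i,i+1)$ that are cut by at least one of $\bu,\bu'$ and satisfy $(u_i,u_{i+1})\ne(u'_i,u'_{i+1})$. The next statement is a variant of~\cite[Propositions 3 and 6]{HR19}.

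\begin{proposition}\label{prop:cover}
For either basis, one can assign to each labeling $\bu$ a set $S(\bu)$ of specialists that agree with $\bu$ and whose intervals partition $V$, so that for all $\bu,\bu'$,
\[
|S(\bu)|\le\kappa\,(\Phi(\bu)+1)
\qquad\text{and}\qquad
|S(\bu')\setminus S(\bu)|\le\kappa\max\{1,2H(\bu,\bu')\}.
\]
\end{proposition}

The middle sum in~\eqref{eq:sets} has only $M$ terms, so for small $\alpha$ it can be absorbed into the left-hand side.

\begin{corollary}\label{cor:graph}
Let $\bu_1,\ldots,\bu_T$ be labelings with $u_{t,i_t}=y_t$ for all $t$, and put
\[
L:=\Phi(\bu_1)+1+\sum_{t\ge2:\ \bu_t\ne\bu_{t-1}}\max\{1,2H(\bu_{t-1},\bu_t)\}.
\]
With $\alpha=1/(4n)$, SCS makes at most $2\kappa L\log(4nN)$ mistakes. This is $O(L\log n)$ for $\F_n$ and $O(L\log^2n)$ for $\B_n$.
\end{corollary}

In~\cite[Corollary 7]{HR19}, $\alpha$ is tuned to the sequence and the switching cost carries the factor $\log n+\log|K|+\log\log T$. Here that factor is $\log n$, and there is no tuning. The ``$+1$'' and the maximum in $L$ do not appear in~\cite{HR19}. They affect the order of the bound only for constant labelings, where some such correction is necessary: the two constant labelings have $\Phi=H=0$, yet by switching between them {\tt Nature} can force a mistake on every trial.

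\section{Conclusion}\label{sec:conclusion}

The switching bound for SCS is a sum of bounds for single specialists, each expressing the fact that a weight cannot exceed one. The same argument allows overlapping comparators, and it leads to graph bounds that need no tuning and do not depend on the number of trials. Like the original theorem, it assumes consistent comparators. We have not treated noisy labels, for which a softer loss update would be natural.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $0<\alpha<1$; the endpoints are treated at the end.

\emph{The weights.} Use~\eqref{eq:share} to define $\omega_{t,\e}$ for every specialist, active or not, and every $t\le T+1$. That formula applies the map $x\mapsto(1-\alpha)x+\alpha/N$ exactly $m-p_\e$ times to $\dot\omega_{t-1,\e}$. A correct prediction changes nothing. A mistake resets $m-p_\e$ to $1$ if $\e$ is active and raises it by $1$ otherwise. So for $t\in\M$,
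\[
\omega_{t+1,\e}=(1-\alpha)\,r_{t,\e}\,\omega_{t,\e}+\frac\alpha N,
\qquad
r_{t,\e}:=
\begin{cases}
\bom_t(\A_t)/\bom_t(\Y_t) & \e\text{ correct},\\
0 & \e\text{ wrong},\\
1 & \e\text{ inactive}.
\end{cases}
\]
The weights start at $1/N$ and this update keeps their sum equal to $1$. Hence they always lie between $\alpha/N$ and $1$. On a mistake the correct specialists hold at most half of the active weight, so $r_{t,\e}\ge2$ for each of them.

\emph{One specialist.} A \emph{run} is a specialist $\e$ together with a maximal interval of trials $I=[a,b]$ throughout which $\e\in S_t$. Let $c$ be the number of mistakes in $I$ on which $\e$ is active. Since $\e$ is never wrong during $I$,
\[
1\ \ge\ \omega_{b+1,\e}\ \ge\ 2^{c}\,(1-\alpha)^{|I\cap\M|}\,\omega_{a,\e},
\]
and therefore
\begin{equation}\label{eq:run}
c\ \le\ \log\frac1{\omega_{a,\e}}+|I\cap\M|\log\frac1{1-\alpha}.
\end{equation}

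\emph{The sum.} Add~\eqref{eq:run} over all runs. The left sides total at least $M$, because some member of $S_t$ is active on every trial $t$. There are $|S_1|$ runs starting on trial $1$, each with initial weight $1/N$. There are $|S_t\setminus S_{t-1}|$ runs starting on trial $t\ge2$, each with initial weight at least $\alpha/N$. Each trial $t$ lies in $|S_t|$ runs. This proves~\eqref{eq:sets}. The bound~\eqref{eq:main} follows, since $\pi_t=1/|S_t|$ for a consistent well-formed comparator, and the last sums in the two bounds are equal by the definition of $J$.

For $\alpha\in\{0,1\}$ the right side of~\eqref{eq:main} is infinite unless $\alpha=0$ and every run starts on trial $1$. In that case the members of $S_t$ keep weight at least $1/N$, so $\bom_t(\Y_t)>0$ and the same argument applies.
\end{proof}

\section{Proof of Proposition~\ref{prop:cover}}

\begin{proof}
A \emph{cluster} of $\bu$ is a maximal interval on which $\bu$ is constant, together with its label. There are $\Phi(\bu)+1$ clusters. For $\F_n$, let $S(\bu)$ be the set of clusters. For $\B_n$, replace each cluster $[l,r]$ by the maximal tree intervals inside it, keeping the label. These pieces partition $[l,r]$.

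We claim that there are at most $\kappa$ pieces. This is clear if $[l,r]$ is the root. Otherwise the parent of each piece meets $[l,r]$ without lying inside it, and so contains $l-1$ or $r+1$. By maximality no two pieces share a parent. The claim follows because a vertex lies in at most $\lceil\log n\rceil$ non-leaf intervals of the tree. This proves the first inequality.

A cluster common to $\bu$ and $\bu'$ contributes the same specialists to $S(\bu)$ and $S(\bu')$. It thus remains to show that at most $\max\{1,2H(\bu,\bu')\}$ clusters of $\bu'$ are not clusters of $\bu$. This is clear if $\bu'$ is constant. Otherwise, let $C$ be a cluster of $\bu'$ that contains no endpoint of an edge counted by $H(\bu,\bu')$. Then $\bu$ cuts no edge inside $C$. Also $\bu$ agrees with $\bu'$ at both ends of each edge leaving $C$, and there is at least one such edge. Hence $C$ is a cluster of $\bu$ with the same label. Each counted edge meets at most two clusters of $\bu'$, which gives the second inequality.
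\end{proof}

\section{Proof of Corollary~\ref{cor:graph}}

\begin{proof}
Apply~\eqref{eq:sets} with $S_t:=S(\bu_t)$. The intervals of $S_t$ partition $V$, so $|S_t|\le n$. Since $(1-\alpha)^n\ge1-n\alpha=3/4>2^{-1/2}$, the middle sum is at most $M/2$. By Proposition~\ref{prop:cover} the other two terms total at most $\kappa L\log(N/\alpha)$. Thus $M\le M/2+\kappa L\log(4nN)$, as required.
\end{proof}

\end{document}
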